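\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\bu}{\bm{u}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\bz}{\bm{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ut}{\tilde{\mathcal{U}}}

\begin{document}
\title{A Short Convergence Proof for Differentially-Private Distributed Model Predictive Control with Global Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed model predictive control (DMPC) problems with coupled constraints are often solved by exchanging dual variables, which can be masked with differential-privacy noise. Zhang, Wang, Song, and Li proposed such a dual-gradient algorithm and stated that its two Lagrangian gaps vanish almost surely. However, their argument rests on a separate consensus theorem, and its last step gives convergence only along subsequences. In this paper, we give a short and self-contained proof of their convergence theorem. Specifically, we first collect disagreement, primal error, and complementary slackness in one residual. Then, we complete a square to obtain one supermartingale inequality that controls this residual. The setting is theirs: strongly convex quadratic costs, compact convex local constraint sets, affine coupling, a saddle point, a fixed connected undirected network, conditionally centered noise with summable weighted variances, and their step-size conditions. In addition, the same proof shows that the primal and dual iterates themselves converge almost surely.
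\end{abstract}

\section{Introduction}
Distributed model predictive control (DMPC) lets a group of subsystems plan their inputs without a central unit. When the subsystems share a global constraint, a natural approach is to dualize that constraint and let each subsystem keep its own copy of the multiplier~\cite{WangOng,Falsone}. The copies must be communicated, and they reveal information about the local plans. Zhang, Wang, Song, and Li~\cite{Zhang} therefore add differential-privacy (DP) noise to every message and damp it with a weakening factor, following~\cite{WN1,WN2}. Their main convergence result, \cite[Theorem~2]{Zhang}, states that the noise does not prevent asymptotic optimality.

Convergence proofs for such methods commonly have two stages: the local copies are shown to agree, and the disagreement is then treated as a perturbation of a centralized iteration~\cite{NOP,Falsone}. The proof in~\cite{Zhang} follows this plan and refers to earlier work for the first stage. The closest general analysis known to us is that of Srivastava and Nedi\'c~\cite{SN}, who proved almost sure convergence of a projected subgradient method over noisy links with two step sizes. Their theory also covers random graphs, nonsmooth costs, and agent-dependent constraint sets. Applying it to the dual problem would place the work inside that larger theory and would still leave the primal iterates to be recovered.

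In this paper, \cite[Theorem~2]{Zhang} is proved under its original hypotheses from a single inequality. The only probabilistic theorem we invoke is the convergence of non-negative supermartingales. Our proof differs from the one in~\cite{Zhang} in three ways. First, there is no consensus stage. Disagreement is one term of an optimality residual, and it vanishes together with the other terms. Second, we need no time-varying mixing weights and no separate recursions for the two Lagrangian gaps. Third, we obtain convergence of the iterates themselves, which supplies a step missing from the original argument (Remark~\ref{rem:gap}). The privacy and closed-loop theorems of~\cite{Zhang} are separate statements, and we neither use nor reprove them.

The tools are classical, and our contribution is their arrangement around the residual. Letting a quadratic penalty absorb a linear error is the mechanism of the penalty schemes of Attouch, Czarnecki, and Peypouquet~\cite{ACP}, and the same balance underlies the two step sizes of~\cite{SN}. The compensated supermartingale is the device of Robbins and Siegmund~\cite{RS}. The passage from one cluster point to convergence is the stochastic quasi-Fej\'er argument of Ermoliev~\cite{Ermoliev}, in the form given by Combettes and Pesquet~\cite[Proposition~2.3]{CP}. Each of these steps is written out below.

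Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:DP} recalls the algorithm and proves the theorem. Section~\ref{sec:MPC} records a consequence for the DMPC implementation, and Section~\ref{sec:conclusion} concludes.

{\bf Notations:} We write $\mathbb{Z}_a^b=\{a,\dots,b\}$, $\mathbb{R}_+^n$ for the non-negative orthant, $\one_n$ for the all-ones vector, and $\otimes$ for the Kronecker product. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|x\|_Q^2=x^\top Qx$. Vector inequalities are entrywise, and $\Pi_+$ is the Euclidean projection onto the non-negative orthant.

\section{Problem Formulation and Preliminaries}\label{sec:problem}
\subsection{Problem Description}
Fix a time instant and the measured states $x_i$ of $M$ linear subsystems. Subsystem $i$ chooses an input sequence $\bu_i=(\tilde u_i(0),\dots,\tilde u_i(N-1))$ and predicts its states by
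\[
\tilde x_i(\ell+1)=A_i\tilde x_i(\ell)+B_i\tilde u_i(\ell),\qquad \tilde x_i(0)=x_i .
\]
With positive definite weights $Q_i$, $R_i$, and $P_i$, its cost is
\[
J_i(\bu_i)=\sum_{\ell=0}^{N-1}\big(\|\tilde x_i(\ell)\|_{Q_i}^2+\|\tilde u_i(\ell)\|_{R_i}^2\big)+\|\tilde x_i(N)\|_{P_i}^2 .
\]
Its local constraint set $\Ut_i$ consists of the $\bu_i$ for which $\tilde x_i(\ell)\in\mathcal X_i$ and $\tilde u_i(\ell)\in\mathcal U_i$ for all $\ell\in\mathbb Z_0^{N-1}$, and $\tilde x_i(N)\in\mathcal X_i^f$. Its share of the $p$ tightened global constraints is the vector $g_i(\bu_i)\in\mathbb R^{Np}$ with blocks
\[
\varPsi_{x_i}\tilde x_i(\ell)+\varPsi_{u_i}\tilde u_i(\ell)-\frac{1-\varepsilon M(\ell+1)}{M}\one_p,\quad \ell\in\mathbb Z_0^{N-1},
\]
where $\varPsi_{x_i},\varPsi_{u_i}$ are given matrices and $\varepsilon\ge0$ is a tolerance. Let $\bu$ stack the $\bu_i$, and put $\Ut=\prod_i\Ut_i$ and $J(\bu)=\sum_iJ_i(\bu_i)$. The DMPC problem is
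\begin{equation}\label{eq:P}
\min_{\bu\in\Ut}\;J(\bu)\quad\text{s.t.}\quad\sum_{i=1}^Mg_i(\bu_i)\le0,
\end{equation}
and its Lagrangian is $\mathcal L(\bu,\lambda)=J(\bu)+\lambda^\top\sum_ig_i(\bu_i)$.

\begin{assumption}\label{as:sets}
The sets $\mathcal X_i$ and $\mathcal U_i$ are compact polytopes, and the terminal sets $\mathcal X_i^f$ are closed and convex.
\end{assumption}

\begin{assumption}\label{as:saddle}
There is a saddle point $(\bu^*,\lambda^*)\in\Ut\times\mathbb R_+^{Np}$, that is,
\begin{equation}\label{eq:saddle}
\mathcal L(\bu^*,\lambda)\le\mathcal L(\bu^*,\lambda^*)\le\mathcal L(\bu,\lambda^*)
\end{equation}
for all $\bu\in\Ut$ and $\lambda\in\mathbb R_+^{Np}$.
\end{assumption}

Both assumptions belong to the setting of~\cite{Zhang}, where the terminal sets are polytopes and the convergence theorem is stated in terms of such a pair. We fix any saddle point. The multiplier need not be unique.

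Subsystem $i$ communicates with a set $\mathcal N_i$ of other subsystems. The weight matrix $L$ has $L_{ij}>0$ for $j\in\mathcal N_i$, diagonal entries $L_{ii}=-\sum_{j\in\mathcal N_i}L_{ij}$, and zeros elsewhere.

\begin{assumption}\label{as:L}
$L$ is symmetric, $L\one_M=0$, and
\[
\rho:=1-\big\|I_M+L-\tfrac1M\one_M\one_M^\top\big\|>0 .
\]
\end{assumption}

\subsection{Local Multipliers and Optimality Conditions}
Let $g(\bu)$ stack the vectors $g_i(\bu_i)$. The predicted states are affine in $\bu$, so $g(\bu)=D\bu+c$ for some matrix $D$ and vector $c$. For the same reason, $J$ is a quadratic whose Hessian is at least $\mu I$, where $\mu>0$ is twice the smallest eigenvalue of the matrices $R_i$. The set $\Ut$ is non-empty, compact, and convex. Hence $C:=\max_{\bu\in\Ut}\|g(\bu)\|$ is finite.

For a stack $\bl=(\lambda_1,\dots,\lambda_M)\in\mathbb R_+^{MNp}$ of local multipliers, define
\begin{gather*}
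\bu(\bl):=\argmin_{\bu\in\Ut}\big\{J(\bu)+\bl^\top g(\bu)\big\},\quad G(\bl):=g(\bu(\bl)),\\
\bar\lambda:=\frac1M\sum_{i=1}^M\lambda_i,\qquad e(\bl):=\|\bl-\one_M\otimes\bar\lambda\| .
\end{gather*}
The minimizer is unique, and the minimization separates over the subsystems.

Let $s:=-\sum_ig_i(\bu_i^*)$ be the optimal slack, so that $\mathcal L(\bu^*,\lambda)=J(\bu^*)-s^\top\lambda$. The left inequality in~\eqref{eq:saddle} says that $\lambda^*$ minimizes $s^\top\lambda$ over the orthant. The right one says that $\bu^*$ minimizes $\mathcal L(\cdot,\lambda^*)$ over $\Ut$. Therefore
\begin{equation}\label{eq:kkt}
s\ge0,\qquad s^\top\lambda^*=0,\qquad \bu(\one_M\otimes\lambda^*)=\bu^* .
\end{equation}

Finally, put $\mathbf L:=L\otimes I_{Np}$. The blocks of $\bm w:=\bl-\one_M\otimes\bar\lambda$ sum to zero, so Assumption~\ref{as:L} gives $\|\bm w+\mathbf L\bm w\|\le(1-\rho)\|\bm w\|$. Thus $\bm w^\top\mathbf L\bm w\le-\rho\|\bm w\|^2$ and $\|\mathbf L\bm w\|\le2\|\bm w\|$. Since $\mathbf L$ is symmetric and annihilates every $\bz$ whose $M$ blocks are equal, each such $\bz$ satisfies
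\begin{equation}\label{eq:net}
(\bl-\bz)^\top\mathbf L\bl\le-\rho\,e(\bl)^2,\qquad\|\mathbf L\bl\|\le2e(\bl).
\end{equation}

\section{Differentially-Private Distributed Dual-Gradient Algorithm}\label{sec:DP}
\subsection{Algorithm Description}
Algorithm~\ref{alg} is Algorithm~3 of~\cite{Zhang}, run without a stopping time. The weakening factors $\chi^k>0$, the step sizes $\gamma^k\ge0$, and the initial multipliers are deterministic.

\begin{algorithm}[!h]
\small
\caption{Private dual-gradient iteration~\cite{Zhang}}\label{alg}
\KwIn{$\lambda_i^0\in\mathbb R_+^{Np}$, $i\in\mathbb Z_1^M$}
\For{$k=0,1,\dots$ and all $i$ in parallel}{
Draw noise $\zeta_i^k$ and transmit $\hat\lambda_i^k=\lambda_i^k+\zeta_i^k$\;
$\bu_i^{k+1}=\argmin_{\bu_i\in\Ut_i}\{J_i(\bu_i)+(\lambda_i^k)^\top g_i(\bu_i)\}$\;
$\lambda_i^{k+1}=\Pi_+\big[\lambda_i^k+\chi^k\sum_{j\in\mathcal N_i}L_{ij}(\hat\lambda_j^k-\lambda_i^k)+\gamma^kg_i(\bu_i^{k+1})\big]$\;
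}
\end{algorithm}

Let $\bm\xi^k$ stack the vectors $\sum_{j\in\mathcal N_i}L_{ij}\zeta_j^k$. Then the iteration reads $\bu^{k+1}=\bu(\bl^k)$ and
\begin{equation}\label{eq:update}
\bl^{k+1}=\Pi_+\big[\bl^k+\chi^k\mathbf L\bl^k+\gamma^kG(\bl^k)+\chi^k\bm\xi^k\big].
\end{equation}
We write $\F^k$ for the $\sigma$-algebra generated by $\bl^0,\dots,\bl^k$.

\begin{assumption}\label{as:noise}
For all $i$ and $k$, $\E[\zeta_i^k\mid\F^k]=0$ and $\E[\|\zeta_i^k\|^2\mid\F^k]\le(\sigma_i^k)^2$, where the constants $\sigma_i^k$ satisfy $\sum_{k}(\chi^k)^2\max_i(\sigma_i^k)^2<\infty$.
\end{assumption}

In~\cite{Zhang}, these moment conditions are written conditionally on $\lambda_i^k$ and applied conditionally on the history of the iteration. We state them as they are applied. The independent Laplace noise used there satisfies them.

By the Cauchy--Schwarz inequality, $\|\bm\xi^k\|^2\le\|L\|_F^2\sum_j\|\zeta_j^k\|^2$. As $G$ is bounded, induction in~\eqref{eq:update} shows that every $\bl^k$ is square integrable.

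\subsection{Convergence Analysis}
On the orthant $\mathbb R_+^{MNp}$, define the residual
\begin{equation}\label{eq:Phi}
\Phi(\bl):=e(\bl)+\mu\|\bu(\bl)-\bu^*\|^2+s^\top\bar\lambda ,
\end{equation}
and let $\mathcal S$ be its zero set. By~\eqref{eq:kkt}, all three terms are non-negative and $\one_M\otimes\lambda^*\in\mathcal S$. Every $\bz\in\mathcal S$ satisfies
\begin{equation}\label{eq:S}
\bz=\one_M\otimes\bar z,\qquad\bu(\bz)=\bu^*,\qquad s^\top\bar z=0 .
\end{equation}
In particular, $(\bu^*,\bar z)$ is again a saddle point.

\begin{lemma}\label{le:res}
Suppose Assumptions~\ref{as:sets} and~\ref{as:saddle} hold. Then $\bu(\cdot)$ and $\Phi$ are continuous, and for all $\bl\ge0$ and $\bz\in\mathcal S$,
\begin{equation}\label{eq:res}
(\bl-\bz)^\top G(\bl)\le(C+1)\,e(\bl)-\Phi(\bl).
\end{equation}
\end{lemma}

\begin{proof}
Take any $\bl,\bl'\ge0$, and write $\bu=\bu(\bl)$ and $\bu'=\bu(\bl')$. First-order optimality gives $(\nabla J(\bu)+D^\top\bl)^\top(\bu'-\bu)\ge0$, and likewise with the two pairs exchanged. Adding these inequalities and using the Hessian bound, we get
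\begin{equation}\label{eq:mono}
(\bl-\bl')^\top D(\bu-\bu')\le-\mu\|\bu-\bu'\|^2 .
\end{equation}
Hence $\mu\|\bu-\bu'\|\le\|D\|\,\|\bl-\bl'\|$, which proves continuity.

Now take $\bl'=\bz$. Then $\bu'=\bu^*$ and $D(\bu-\bu')=G(\bl)-g(\bu^*)$, so~\eqref{eq:mono} becomes
\[
(\bl-\bz)^\top G(\bl)\le(\bl-\bz)^\top g(\bu^*)-\mu\|\bu(\bl)-\bu^*\|^2 .
\]
Split $\bl-\bz$ into $\bl-\one_M\otimes\bar\lambda$ and $\one_M\otimes(\bar\lambda-\bar z)$. The inner product of the first part with $g(\bu^*)$ is at most $Ce(\bl)$. That of the second part is $-s^\top(\bar\lambda-\bar z)=-s^\top\bar\lambda$. By~\eqref{eq:Phi}, this proves~\eqref{eq:res}.
\end{proof}

We also need the following textbook result.

\begin{lemma}[Theorem~4.2.12, \cite{Durrett}]\label{le:doob}
A non-negative supermartingale converges almost surely to a finite limit.
\end{lemma}

\begin{theorem}\label{th:main}
Suppose Assumptions~\ref{as:sets}--\ref{as:noise} hold, and
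\begin{equation}\label{eq:steps}
\lim_{k\to\infty}\chi^k=0,\qquad\sum_{k=0}^\infty\gamma^k=\infty,\qquad\sum_{k=0}^\infty\frac{(\gamma^k)^2}{\chi^k}<\infty .
\end{equation}
Then, almost surely, Algorithm~\ref{alg} has the following properties:
\begin{enumerate}
\item $\bu^k\to\bu^*$, and all $\lambda_i^k$ converge to a common, possibly random, vector $\lambda^\infty$ for which $(\bu^*,\lambda^\infty)$ is a saddle point;
\item $\mathcal L(\bu^*,\bar\lambda^k)\to\mathcal L(\bu^*,\lambda^*)$ and $\mathcal L(\bu^k,\lambda^*)\to\mathcal L(\bu^*,\lambda^*)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $k_0$ such that $\chi^k\le\rho/8$ for all $k\ge k_0$. Fix $\bz\in\mathcal S$ and $k\ge k_0$. Abbreviate $\chi=\chi^k$, $\gamma=\gamma^k$, $e=e(\bl^k)$, and $\bm h=\chi\mathbf L\bl^k+\gamma G(\bl^k)$. From~\eqref{eq:net}, \eqref{eq:res}, and $\|\bm h\|^2\le8\chi^2e^2+2C^2\gamma^2$, we obtain
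\begin{align}
&2(\bl^k-\bz)^\top\bm h+\|\bm h\|^2+2\gamma\Phi(\bl^k)\notag\\
&\quad\le-2\rho\chi e^2+2(C+1)\gamma e+8\chi^2e^2+2C^2\gamma^2\notag\\
&\quad\le-\rho\chi e^2+2(C+1)\gamma e+2C^2\gamma^2\notag\\
&\quad\le\frac{(C+1)^2\gamma^2}{\rho\chi}+2C^2\gamma^2\le\frac{2(C+1)^2\gamma^2}{\rho\chi}.\label{eq:square}
\end{align}
The last line completes the square in $e$ and then uses $2\rho\chi\le1$.

The projection is nonexpansive and fixes $\bz$, so $\|\bl^{k+1}-\bz\|\le\|\bl^k-\bz+\bm h+\chi\bm\xi^k\|$. Square this inequality and condition on $\F^k$. The cross term with $\bm\xi^k$ vanishes, and~\eqref{eq:square} gives
\begin{equation}\label{eq:key}
\E\big[\|\bl^{k+1}-\bz\|^2\mid\F^k\big]\le\|\bl^k-\bz\|^2-2\gamma^k\Phi(\bl^k)+d^k,
\end{equation}
where
\[
d^k:=\frac{2(C+1)^2}{\rho}\,\frac{(\gamma^k)^2}{\chi^k}+\|L\|_F^2(\chi^k)^2\sum_{j=1}^M(\sigma_j^k)^2
\]
is deterministic and summable. By~\eqref{eq:key},
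\[
\|\bl^k-\bz\|^2+2\sum_{\ell=k_0}^{k-1}\gamma^\ell\Phi(\bl^\ell)+\sum_{\ell=k}^\infty d^\ell,\qquad k\ge k_0,
\]
is a non-negative supermartingale, and so it converges almost surely by Lemma~\ref{le:doob}. Its middle term is then non-decreasing and bounded, and its last term tends to zero. Hence, almost surely,
\begin{equation}\label{eq:two}
\sum_k\gamma^k\Phi(\bl^k)<\infty\quad\text{and}\quad\|\bl^k-\bz\|\ \text{converges}.
\end{equation}

Let $\mathcal Z$ be a countable dense subset of $\mathcal S$. Almost surely, \eqref{eq:two} holds for all $\bz\in\mathcal Z$ at once, and we fix such a sample path. The sequence $\bl^k$ is bounded, and $\liminf_k\Phi(\bl^k)=0$ because $\sum_k\gamma^k=\infty$. By the continuity of $\Phi$, some subsequence converges to a point $\bl^\infty\in\mathcal S$. For $\bz\in\mathcal Z$, this subsequence identifies the limit in~\eqref{eq:two} as $\|\bl^\infty-\bz\|$, so
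\[
\limsup_{k\to\infty}\|\bl^k-\bl^\infty\|\le2\|\bl^\infty-\bz\| .
\]
The right side can be made arbitrarily small, and thus $\bl^k\to\bl^\infty$.

By~\eqref{eq:S} and continuity, $\bl^\infty=\one_M\otimes\lambda^\infty$ and $\bu^{k+1}=\bu(\bl^k)\to\bu^*$, which proves 1). Statement 2) follows from $\mathcal L(\bu^*,\lambda^*)-\mathcal L(\bu^*,\bar\lambda^k)=s^\top\bar\lambda^k\to s^\top\lambda^\infty=0$ and the continuity of $\mathcal L(\cdot,\lambda^*)$.
\end{proof}

\begin{remark}
Theorem~2 of~\cite{Zhang} is statement 2) under the last two conditions in~\eqref{eq:steps} together with $\sum_k\chi^k=\infty$ and $\sum_k(\chi^k)^2<\infty$. Square summability implies $\chi^k\to0$, so Theorem~\ref{th:main} contains that result.
\end{remark}

\begin{remark}
No consensus stage is needed because, in~\eqref{eq:square}, the network term $\rho\chi e^2$ absorbs any fixed multiple of $\gamma e$ at a summable cost. The multiple $C$ covers the mismatch between the local multipliers, and one further unit places $e$ inside $\Phi$. All three errors then carry the same weight $\gamma^k$, so they vanish along the same subsequence. The estimate $\sum_k\gamma^ke(\bl^k)<\infty$, which the original proof imports from \cite[Theorem~1]{Zhang}, is here a by-product of~\eqref{eq:two}.
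\end{remark}

\begin{remark}\label{rem:gap}
The proof in~\cite{Zhang} ends by inferring that a gap $a^k\ge0$ tends to zero from $\sum_k\gamma^ka^k<\infty$ and $\sum_k\gamma^k=\infty$. These facts give only $\liminf_ka^k=0$. For example, take $\gamma^k=1/(k+1)$, and let $a^k$ be one at perfect squares and zero elsewhere. The paragraph after~\eqref{eq:two} supplies the full limit.
\end{remark}

\section{Consequence for the DMPC Implementation}\label{sec:MPC}
The controller of~\cite{Zhang} stops after $\bar k$ iterations and accepts $\bu^{\bar k}$ if
\begin{equation}\label{eq:test}
\sum_{i=1}^Mg_i(\bu_i^{\bar k})\le\varepsilon M\one_{Np}.
\end{equation}
Otherwise it falls back on a shift of the previous input sequence.

\begin{corollary}
Suppose the hypotheses of Theorem~\ref{th:main} hold at the current state and $\varepsilon>0$. Then, almost surely, \eqref{eq:test} holds for all sufficiently large $\bar k$. In particular, the probability of a fallback at this time instant tends to zero as $\bar k\to\infty$.
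\end{corollary}

\begin{proof}
By Theorem~\ref{th:main}, the left side of~\eqref{eq:test} tends almost surely to $-s\le0$, while the right side is strictly positive. Bounded convergence gives the second claim.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
This paper proved the convergence theorem of~\cite{Zhang} from one residual and one supermartingale inequality. Under the original hypotheses, the argument gives almost sure convergence of the primal and dual iterates, and with it consensus and the two Lagrangian limits. The result is asymptotic and relies on strongly convex costs and a fixed network. It gives no deterministic bound on the number of iterations needed to pass the test~\eqref{eq:test}.

\end{document}
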